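# Best Loop Summarization with Reset Vector Addition Systems Costs One Exponential per Nesting Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of a precision guarantee for loop summaries: that the summary of a loop is at least as precise as every abstraction of that loop by a rational vector addition system with resets (ℚ-VASR). Summaries are existential formulas of linear integer/rational arithmetic, computed bottom-up. We show that the summary given by a best abstraction can be computed in exponential time, although the abstraction itself can have doubly exponential dimension. Our main result is that the exponentials must accumulate under nesting. For every sound analysis that gives the guarantee at every loop, summaries can have non-elementary size, and their satisfiability is $k$-NEXP-hard at nesting depth $k\ge1$ and Tower-hard in general. Best summaries meet these complexity bounds. For a single loop, exponential size is already forced on every sound, monotone analysis that is exact on ℚ-VASRs.

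## 1 Introduction

A program analysis is easier to rely on when its precision is guaranteed. Silverman and Kincaid [17] obtain such a guarantee by approximating a loop with a rational vector addition system with resets (ℚ-VASR). They show that a loop body in linear rational arithmetic has a *best* ℚ-VASR abstraction, and take the reachability relation of that abstraction as the loop's summary. Nested loops are handled bottom-up: the summary of an inner loop becomes part of the body of the outer one. Summaries contain integer quantifiers, so their optimality theorem covers only innermost loops.

We ask what it costs to keep the guarantee at every loop of a program. One might expect the cost to be moderate. A ℚ-VASR has no guards, and its reachability relation is computable in polynomial time [6]. For integer programs, the corresponding guarantee *without* resets can be met by summaries whose satisfiability is in NP at every fixed nesting depth (see Section 6).

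With resets, each level of nesting costs one exponential, and no choice of algorithm avoids this. The key observation is that an abstraction may track the same term twice, incrementing one copy and resetting the other. The two copies together perform an equality test. We show how to make an analysis perform $B$ such tests faithfully, provided that an inner loop can multiply by numbers below $B$. These tests suffice to multiply by numbers below $2^B$, so the construction can be repeated.

Throughout, analyses are sound and summaries are existential formulas of linear integer/rational arithmetic. The paper makes three contributions:

- We compute the best summary of any such formula in exponential time (Theorem 1). Methods that build a best abstraction, including that of [17], take doubly exponential time on some loops with one variable (Proposition 1).
- We show that *every* bottom-up analysis that is at least as precise as all ℚ-VASR abstractions produces summaries of $k$-fold exponential size on some programs of nesting depth $k$. Satisfiability of its summaries is $k$-NEXP-hard at depth $k\geq1$ and Tower-hard in general. For best summaries the problem is complete for these classes (Theorem 2).
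- We show that a much weaker guarantee already rules out polynomial time. Every monotone analysis that is exact on loops that *are* ℚ-VASRs has summaries of size $2^{|F|^{\Omega(1)}}$ on some loop bodies $F$, and an NEXP-hard satisfiability problem at depth one (Theorem 3).

The lower bounds on size need no complexity-theoretic assumption.

### 1.1 Outline

This section illustrates how a model without guards can be made to enforce them. Consider a loop with two paths:
$$\alpha:\ x'=x-1\land d'=d,\qquad\qquad \beta:\ x=0\land x'=x\land d'=d+1 .$$
On $\beta$, the variable $x$ is both incremented by $0$ and reset to $0$. The loop is therefore simulated, through $(x,d)\mapsto(x,x,d)$, by the ℚ-VASR
$$\alpha:\ (x_1,x_2,d)\mapsto(x_1-1,\,x_2-1,\,d),\qquad \beta:\ (x_1,x_2,d)\mapsto(x_1,\,0,\,d+1).$$
A run contributes to the summary only if it ends with $x_1=x_2$. The difference $x_1-x_2$ is preserved by $\alpha$ and set to $x_1$ by $\beta$. Hence the guard $x=0$ must hold at the *last* occurrence of $\beta$.

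Earlier occurrences go unchecked, so we arrange that there are none. Add a clock $(c_1,c_2)$, initially zero. Split a guarded path into $B$ paths, one for each $p<B$, where path $p$ moves the clock from $(p,p^2)$ to $(p+1,(p+1)^2)$. Checking last occurrences ensures that no path is taken too late. Since the parabola is convex, no path can be taken too early either. Each path thus occurs at most once, and all of its guards are checked.

The $B$ paths need not be written down, because an inner loop can produce the pairs $(p,p^2)$. A second clock, scaled by an arbitrary natural number $z$, controls the steps between consecutive tests. The outer loop can then apply $B$ linear maps in sequence. That is enough to produce the values needed by both clocks for every $p<2^B$, one binary digit at a time.

## 2 Background

We follow the notation of [17]. Formulas of ∃LIRA are built from linear atoms $s<t$ and $s=t$ by conjunction, disjunction, and existential quantification over $\mathbb Q$ and $\mathbb Z$. The fragment ∃LRA has no integer quantifiers. Constants are written in binary. A satisfiable formula has a model of polynomial bit size, and satisfiability is in NP, by the standard bounds for linear and integer programming [16].

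A **transition formula** $F(\mathbf x,\mathbf x')$ of dimension $n$ defines a relation $\to_F$ on $\mathbb Q^n$. We take its size $|F|$ to be at least $n$. A **ℚ-VASR** of dimension $d$ is a finite set $V\subseteq\{0,1\}^d\times\mathbb Q^d$ of transformers. The transformer $(\mathbf r,\mathbf a)$ maps $\mathbf u$ to $\mathbf r*\mathbf u+\mathbf a$, where $*$ is the pointwise product. We write $\mathit{reach}(V)$ for an ∃LIRA formula that defines $\to_V^*$ [6].

For $S\in\mathbb Q^{d\times n}$, let
$$\gamma(S,V)\triangleq\bigvee_{(\mathbf r,\mathbf a)\in V}S\mathbf x'=\mathbf r*S\mathbf x+\mathbf a .$$
The pair $(S,V)$ is an **abstraction** of $F$ if $F\models\gamma(S,V)$. Its **summary** is $\mathit{reach}(V)(S\mathbf x,S\mathbf x')$. It is **best** if for every abstraction $(\tilde S,\tilde V)$ of $F$ there is a matrix $T$ with $TS=\tilde S$ that maps steps of $V$ to steps of $\tilde V$. The summary of a best abstraction entails the summary of every abstraction.

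**Definition 1.** An **iteration operator** $\star$ assigns to each ∃LIRA transition formula $F$ an ∃LIRA transition formula $F^\star$ whose relation contains $\to_F^*$. It need not be computable. It is

- **monotone** if $F\models G$ implies $F^\star\models G^\star$;
- **precise** if $F^\star$ entails the summary of every abstraction $(S,V)$ of $F$;
- **weakly precise** if this is required only when $S$ is the identity matrix $I$.

Suppose that $\star$ is monotone. If it is at least as precise as the method of [17] on ∃LRA formulas, then it is precise: apply monotonicity to $F\models\gamma(S,V)$. If it is merely *exact on ℚ-VASRs*, meaning that $\gamma(I,V)^\star\equiv\mathit{reach}(V)$ for all $V$, then it is weakly precise for the same reason.

**Programs** are given by $P::=F\mid P;P\mid P+P\mid P^*$, where the commands $F$ are transition formulas over a common set of variables. Assignments, `assume` and `havoc` are special cases. The **depth** of a program is the nesting depth of its stars. Its summary $\mathbf{TF}_\star[P]$ is obtained by interpreting sequencing as relational composition, choice as disjunction, and iteration as $\star$.

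The **summary problem** for $\star$ asks whether $\mathbf{TF}_\star[P]$ is satisfiable, given $P$. An analyzer proves an assertion by appending its negation to the program and finding that the answer is no.

Let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The class $k$-NEXP is nondeterministic time $\exp_k(n^{O(1)})$. The class Tower consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Hardness is under polynomial-time reductions for the former and elementary reductions for the latter [15].

## 3 Computing best summaries

In this section we compute the summary of a best abstraction without constructing the abstraction, which can be far too large. All proofs are in Section 7.

**Proposition 1.** *The relation $\{(i,2i): i\in\mathbb N,\ i<2^m\}$ is defined by a one-dimensional ∃LRA transition formula of size polynomial in $m$. Every best abstraction of it has dimension at least $2^{2^m}$.*

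**Theorem 1.** *Given an ∃LIRA transition formula $F$, one can compute in time $2^{|F|^{O(1)}}$ a formula $F^\sharp$ that is equivalent to the summary of some abstraction of $F$ and entails the summary of every abstraction of $F$. The map $\sharp$ is a monotone, precise iteration operator.*

We call $F^\sharp$ the **best summary** of $F$. On ∃LRA formulas it is equivalent to the summary of the best abstraction computed in [17].

### 3.1 Splitting a formula into affine paths

A conjunctive ∃LRA formula is simulated by a single transformer of any of its abstractions [17]. With integer quantifiers, a finer decomposition is needed.

**Lemma 1.** *Given an ∃LIRA formula $\varphi$, one can compute in time $2^{|\varphi|^{O(1)}}$ nonempty affine spaces $H_1,\dots,H_N$, each of bit size $|\varphi|^{O(1)}$, such that:*

1. *the $H_i$ cover the models of $\varphi$;*
2. *whenever finitely many affine spaces cover the models of $\varphi$, each $H_i$ is contained in one of them.*

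*In particular, if $\varphi$ has finitely many models, then they all have bit size $|\varphi|^{O(1)}$.*

Apply the lemma to $F$. For each $i$, choose $(\mathbf u_i,\mathbf b_i)\in H_i$ and put $\mathbf a_i=\mathbf b_i-\mathbf u_i$. Define the vector spaces
$$\mathit{Res}_i=\{\mathbf s:\mathbf s\cdot\mathbf x'\text{ is constant on }H_i\},\qquad \mathit{Inc}_i=\{\mathbf s:\mathbf s\cdot(\mathbf x'-\mathbf x)\text{ is constant on }H_i\}.$$
Call $\mathbf s$ **admissible** if $\mathbf s\in\mathit{Res}_i\cup\mathit{Inc}_i$ for every $i$. For a word $w$ over $\{1,\dots,N\}$, let $\mathbf a(w)$ be the sum of the $\mathbf a_j$ over the letters $j$ of $w$, with multiplicity.

**Definition 2.** A word $w$ **explains** $(\mathbf u,\mathbf v)$ at $\mathbf s$ if both of the following hold.

- (E1) If $\mathbf s\in\mathit{Inc}_j$ for all letters $j$ of $w$, then $\mathbf s\cdot\mathbf v=\mathbf s\cdot(\mathbf u+\mathbf a(w))$.
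- (E2) Whenever $w=w'\,i\,w''$, the letter $i$ does not occur in $w''$, $\mathbf s\in\mathit{Res}_i$, and $\mathbf s\in\mathit{Inc}_j$ for all letters $j$ of $w''$, we have $\mathbf s\cdot\mathbf v=\mathbf s\cdot(\mathbf b_i+\mathbf a(w''))$.

### 3.2 Encoding the summary

There are $2^N$ ways to decide which paths reset a term, but few terms need to be examined. Choose a basis for each intersection of at most $n$ of the $2N$ spaces $\mathit{Res}_i,\mathit{Inc}_i$, including the empty intersection $\mathbb Q^n$. Let $\Sigma$ consist of the admissible vectors in these bases. Then $|\Sigma|\le n(2N+1)^n$.

**Lemma 2.** *There is an abstraction $(S_0,V_0)$ of $F$ such that the following are equivalent for all $\mathbf u,\mathbf v$:*

1. *$(\mathbf u,\mathbf v)$ satisfies the summary of $(S_0,V_0)$;*
2. *some word explains $(\mathbf u,\mathbf v)$ at every $\mathbf s\in\Sigma$;*
3. *$(\mathbf u,\mathbf v)$ satisfies the summary of every abstraction of $F$.*

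As in [6], we represent a word by letter counts. The vector $\mathbf k_0\in\mathbb N^N$ counts all its letters, and $\mathbf k_i\in\mathbb N^N$ counts those after the last $i$. Let $\mathit{Count}$ state that

- if $k_{0i}>0$, then $k_{ii}=0$ and $\mathbf k_0\ge\mathbf k_i+\mathbf e_i$;
- if $i\ne j$ and $k_{0i},k_{0j}>0$, then $\mathbf k_i\ge\mathbf k_j+\mathbf e_j$ or $\mathbf k_j\ge\mathbf k_i+\mathbf e_i$.

Let $Z_{\mathbf s}(\mathbf k)$ state that $k_j=0$ for all $j$ with $\mathbf s\notin\mathit{Inc}_j$. Define
$$F^\sharp\triangleq\exists\mathbf k_0,\dots,\mathbf k_N\in\mathbb N^N.\ \mathit{Count}\land\bigwedge_{\mathbf s\in\Sigma}\mathit{Expl}_{\mathbf s},$$
where $\mathit{Expl}_{\mathbf s}$ is
$$\Big(Z_{\mathbf s}(\mathbf k_0)\Rightarrow\mathbf s\cdot\mathbf x'=\mathbf s\cdot\big(\mathbf x+\textstyle\sum_jk_{0j}\mathbf a_j\big)\Big)\land\displaystyle\bigwedge_{i:\,\mathbf s\in\mathit{Res}_i}\Big(k_{0i}>0\land Z_{\mathbf s}(\mathbf k_i)\Rightarrow\mathbf s\cdot\mathbf x'=\mathbf s\cdot\big(\mathbf b_i+\textstyle\sum_jk_{ij}\mathbf a_j\big)\Big).$$

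## 4 Nested loops and equality tests

Applying Theorem 1 at every loop incurs one exponential per level. This section shows that every precise operator must do the same.

**Theorem 2.** *Let $\star$ be a precise iteration operator.*

1. *For all $k,m\ge1$ there is a program of depth $k$ and size polynomial in $k+m$, independent of $\star$, whose summary has size at least $\exp_k(m)^{\varepsilon}$. Here $\varepsilon>0$ is an absolute constant.*
2. *The summary problem for $\star$ is $k$-NEXP-hard at each fixed depth $k\ge1$, and Tower-hard for unrestricted depth.*
3. *For $\star=\sharp$, these problems are $k$-NEXP-complete and Tower-complete, respectively.*

*The lower bounds use only affine assignments, equality tests and `havoc` as commands.*

At depth one, the loop bodies in our construction are in ∃LRA, so the bounds apply directly to the method of [17]. At greater depth they apply to every monotone extension of its ∃LRA summaries. We make no claim at those depths about the algorithm of [17] as it stands, which does not promise best abstractions of ∃LIRA formulas.

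### 4.1 Technical details

We begin with the general form of the example in Section 1.1.

**Lemma 3.** *Let $\hat{\mathbf x}$ be a subvector of $\mathbf x$, and suppose that*
$$F\models\bigvee_{t\in\mathcal T}\big(G_t\hat{\mathbf x}=\mathbf h_t\ \land\ \hat{\mathbf x}'=\hat{\mathbf x}+\mathbf a_t\big)$$
*for a finite set $\mathcal T$. If $\star$ is precise and $F^\star(\mathbf u,\mathbf v)$ holds, then there is a word over $\mathcal T$ whose translations lead from $\hat{\mathbf u}$ to $\hat{\mathbf v}$, such that the guard $G_t\hat{\mathbf x}=\mathbf h_t$ holds just before the last occurrence of each letter $t$ of the word.*

The size of $\mathcal T$ is unrestricted. We use this freedom to make every precise analysis compute long products of matrices exactly. For a finite set $\mathcal A$ of integer $r\times r$ matrices, let $\mathcal A^{\le B}$ be the set of products of at most $B$ factors from $\mathcal A$, including the identity.

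**Proposition 2.** *Given $k\ge0$, $m\ge1$ and $\mathcal A$, one can construct, in time polynomial in $k$, $m$ and the size of $\mathcal A$, a program $P=P_{k,m}(\mathcal A)$ of depth $k$ with a designated vector $\mathbf x$ of $r$ variables, such that:*

1. *from every state with $\mathbf x=\mathbf u\in\mathbb Z^r$, and for every $\Pi\in\mathcal A^{\le\exp_k(m)}$, some execution of $P$ ends with $\mathbf x=\Pi\mathbf u$;*
2. *for every precise $\star$, the summary $\mathbf{TF}_\star[P]$ entails $\bigvee_{\Pi\in\mathcal A^{\le\exp_k(m)}}\mathbf x'=\Pi\mathbf x$.*

*This remains true when $P$ is analyzed with additional variables that it leaves unchanged.*

The program $P_{0,m}(\mathcal A)$ is a sequence of $m$ statements, each of which either skips or assigns $\mathbf x:=A\mathbf x$ for some $A\in\mathcal A$.

For the inductive step, let $B=\exp_{k+1}(m)$. Let $\mathcal U=\{U_0,U_1\}$, where $U_b$ is block diagonal with two copies of
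$$\begin{bmatrix}1&0&0\\ b&2&0\\ b&4b&4\end{bmatrix}.$$
This block maps $(1,p,p^2)$ to $(1,2p+b,(2p+b)^2)$. The images of $(1,0,0,z,0,0)$ under $\mathcal U^{\le\exp_k(m)}$ are therefore exactly the vectors
$$(1,\ p,\ p^2,\ z,\ zp,\ zp^2),\qquad p\in\{0,\dots,B-1\}.\tag{1}$$

The outer loop moves a vector back and forth between two banks of variables, $\mathbf x^0$ and $\mathbf x^1$. A **mode** is a pair $a=(A,b)\in\mathcal A\times\{0,1\}$, and we identify modes with distinct positive integers. For a mode $a=(A,b)$, the set $D_a$ contains the following updates of the banks: the zero update; for each $i\le r$, the update that subtracts $\mathbf e_i$ from $\mathbf x^b$ and adds $A\mathbf e_i$ to $\mathbf x^{1-b}$; and the negatives of these.

The program is shown in Figure 1. Its inner program has designated vector $\mathbf y=(y_1,\dots,y_6)$ and otherwise uses fresh variables.

```
x⁰ := x;   x¹, c₁, c₂, g₁, g₂ := 0;   havoc z, μ
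while (*) do
    y := (1, 0, 0, z, 0, 0)
    run P_{k,m}(𝒰) on y
    assume c₁ = y₂ ∧ c₂ = y₃
    either, for some mode a and some δ ∈ D_a:                  // work
        assume μ = a
        (x⁰, x¹) += δ;   g₁ += 1;   g₂ += 2y₂ + 1
    or, for some mode a = (A,b), and some a' a mode or 0:      // tick
        assume μ = a ∧ xᵇ = 0 ∧ g₁ = y₅ + z ∧ g₂ = y₆ + 2y₅ + z
        μ := a';   c₁ += 1;   c₂ += 2y₂ + 1
assume μ = 0;   x := x⁰ + x¹
```

**Fig. 1.** The program $P_{k+1,m}(\mathcal A)$. The clock $(c_1,c_2)$ orders the ticks. The scaled clock $(g_1,g_2)$ confines each work step to the correct interval between ticks.

## 5 Monotonicity and single loops

Lemma 3 uses an abstraction with far more dimensions than the program has variables. One could hope to gain efficiency by ignoring such abstractions. In this section we show that a single loop remains expensive even if only the identity simulation is considered.

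**Theorem 3.** *Let $\star$ be a weakly precise iteration operator, for instance a monotone operator that is exact on ℚ-VASRs. There are ∃LRA transition formulas $F_m$ of size polynomial in $m$, independent of $\star$, with $|F_m^\star|\ge2^{\Omega(m)}$. Moreover, the summary problem for $\star$ is NEXP-hard at depth one.*

An abstraction with few dimensions can check only a few guards. However, the summary must entail the summaries of *all* such abstractions, and different abstractions can check different guards.

**Definition 3.** A **congruence system** with $N=2^m$ constraints assigns to each $p<N$ a modulus $M(p)\ge1$ and a set $\Gamma(p)\subseteq\{0,\dots,M(p)-1\}$. It is presented by Boolean circuits that compute $M(p)$ and decide membership in $\Gamma(p)$, with numbers in binary. A **solution** is a natural number $z$ with $z\bmod M(p)\in\Gamma(p)$ for all $p<N$.

**Proposition 3.** *From a congruence system one can compute in polynomial time an ∃LRA transition formula $F$ and vectors $\mathbf u(z),\mathbf v(z)$ of affine terms such that, for every $z\in\mathbb N$:*

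1. *if $z$ is a solution, then $\mathbf u(z)\to_F^*\mathbf v(z)$;*
2. *otherwise, $F$ has an abstraction $(I,V)$ in which $\mathbf v(z)$ is not reachable from $\mathbf u(z)$.*

The construction is as follows. For $p<N$, let $\beta(p)\in\{0,1\}^{m+1}$ consist of a $1$ followed by the $m$ binary digits of $p$. For $p\le N$, let $\kappa(p)=\sum_{\sigma<p}\beta(\sigma)$. The first entry of $\kappa(p)$ is $p$.

Let $\ell=(m+1)^2$. The vector $\mathbf q(p)\in\{0,1\}^{2\ell}$ lists the $m+1$ binary digits of each entry of $\kappa(p)$, followed by the complements of these $\ell$ digits. Put $\delta(p)=\mathbf q(p+1)-\mathbf q(p)$. Binary decoding is a linear map $\Lambda$ with $\Lambda\mathbf q(p)=\kappa(p)$, so $\Lambda\delta(p)=\beta(p)$.

The variables of $F$ form $m+1$ blocks, numbered $0,\dots,m$, each of the form $(\mathbf c,\mathbf y)\in\mathbb Q^{m+1}\times\mathbb Q^{2\ell}$. A transition selects one of the following letters, with **label** $p<N$, and applies it to every block.

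- $\mathit{step}(p)$ adds $M(p)\delta(p)$ to $\mathbf y$ and leaves $\mathbf c$ unchanged.
- $\mathit{tick}(p,\rho)$, for $\rho\in\Gamma(p)$, adds $\beta(p)$ to $\mathbf c$ and $\rho\,\delta(p)$ to $\mathbf y$. It requires the postcondition that $\mathbf c'=\kappa(p+1)$, and that $y_i'=0$ wherever $\mathbf q(p+1)_i=0$.

Every block of $\mathbf u(z)$ is $(\kappa(0),z\mathbf q(0))$, and every block of $\mathbf v(z)$ is $(\kappa(N),z\mathbf q(N))$. If $z$ violates a constraint, the abstraction in part 2 uses the first $m$ blocks to isolate that constraint by bisection.

We leave open whether a monotone operator that is exact on ℚ-VASRs can have elementary cost on programs of unrestricted depth.

## 6 Related work

*Compositional analysis.* The bottom-up scheme is that of compositional recurrence analysis [3]. Best ℚ-VASR abstractions are due to Silverman and Kincaid [17], who also note that a term can be both reset and incremented. Kincaid and Zhu [9] strengthen monotonicity to *robustness*, under which a linear simulation between loop bodies is also a simulation between their summaries. A robust iteration operator that is exact on ℚ-VASRs is precise, so Theorem 2 applies to it.

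*Best abstractions.* Pimpalkhare and Kincaid use best VASR abstractions to summarize recursive integer procedures [11], and, with Reps, generalize the underlying reachability result [13]. The closest precedent for Theorem 1 is their work on semi-linear VASRs [12]. There, the best abstraction of a semi-linear transition system has exponential dimension, and the induced reachability relation is nevertheless computed in polynomial time. The idea of bypassing the abstraction is theirs. Theorem 1 differs in that it starts from a formula and obtains exactly the best ℚ-VASR summary. We know of no earlier lower bound that holds for all operators with a ℚ-VASR precision guarantee.

*Vector addition systems.* Cutting a run at last occurrences and counting the letters in each piece is the method of Haase and Halfon [6]. Turning a supply of zero tests into a much larger supply is the pattern of the Tower lower bound for Petri nets by Czerwiński et al. [2]. Their tests rely on counters being nonnegative, a constraint that ℚ-VASRs lack. Building multiplication on a large range from a single occurrence of multiplication on a smaller range goes back to Fischer and Rabin [4].

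*Linear arithmetic.* An integer loop can be summarized by closing its set of displacements under addition. This is at least as precise as every abstraction without resets. The resulting summaries are existential Presburger formulas with stars, introduced by Piskac and Kuncak [14]. Haase and Zetzsche show that their satisfiability is NP-complete at each fixed star height and NEXP-complete in general [7]. Theorem 2 shows that admitting resets raises these bounds to $k$-NEXP and Tower. In Theorem 3, the encoding of assignments by residues follows Stockmeyer and Meyer [19], and the use of primes between cubes follows Haase [5].

## 7 Proofs

We use the following **covering fact** twice. If finitely many affine subspaces of $\mathbb Q^d$ cover a product of $d$ infinite sets, then one of them is $\mathbb Q^d$. Otherwise, choose for each subspace a nonzero affine function that vanishes on it. The product of these functions is a nonzero polynomial that vanishes on a product of infinite sets, which is impossible.

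### Proof of Proposition 1

The formula states that $x'=2x$ and $x=\sum_{j<m}2^jb_j$ for some $b_j\in\{0,1\}$. Let $(S,V)$ be a best abstraction, of dimension $d$. For each $i<2^m$, fix a transformer $t_i\in V$ that maps $Si$ to $S(2i)$, and let $\mathbf r_i$ be its reset vector.

For $R\subseteq\{0,\dots,2^m-1\}$, let $V_R$ consist of the transformers $\tau_i$ for $i<2^m$, where $\tau_i(x)=2i$ if $i\in R$ and $\tau_i(x)=x+i$ otherwise. Then $(1,V_R)$ is an abstraction. Hence some row vector $T$ with $TS=1$ maps steps of $V$ to steps of $V_R$.

Fix $i$. The affine spaces $\{\mathbf y:Tt_i(\mathbf y)=\tau_j(T\mathbf y)\}$ cover $\mathbb Q^d$, so $T\circ t_i=\tau_j\circ T$ for some $j$. Evaluating at $Si$ gives $\tau_j(i)=2i$, which forces $j=i$. Comparing linear parts, $T*\mathbf r_i$ equals $0$ if $i\in R$ and equals $T$ otherwise.

Choose a coordinate $l$ with $T_l\ne0$. Then $R=\{i:(\mathbf r_i)_l=0\}$. Thus each of the $2^{2^m}$ sets $R$ is determined by some coordinate, and $d\ge2^{2^m}$. ∎

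### Proof of Lemma 1

Put $\varphi$ in prenex form and expand it into at most $2^{|\varphi|}$ cubes. It suffices to treat each cube separately. The models of a cube are a coordinate projection of a set
$$X=Y\cap(\mathbb Z^a\times\mathbb Q^b),\qquad Y=\{\mathbf y:E\mathbf y=\mathbf e,\ C\mathbf y<\mathbf c\}.$$
Images and preimages of affine spaces under a projection are affine, so it suffices to construct the spaces for $X$. We may assume that $Y\neq\emptyset$.

Let $\pi$ be the projection onto the $a$ integer coordinates, and put
$$K=\{\mathbf h:E\mathbf h=0,\ C\mathbf h\le0\},\qquad L_0=\{\mathbf h:E\mathbf h=0,\ \pi\mathbf h=0\},\qquad L=L_0+\operatorname{span}K.$$
By linear programming and Gaussian elimination, compute in polynomial time a basis of $L$ and an integer matrix $\Phi$ with kernel $\pi(L)$.

The map $\Phi\pi$ vanishes on $K$, the recession cone of the closure of $Y$. It is therefore bounded on $Y$. The bound is $2^{|\varphi|^{O(1)}}$, since finite optima of linear programs have polynomial bit size. On $X$ the map takes integer values. For each integer vector $\mathbf f$ within the bound, search for a point $\mathbf y_{\mathbf f}\in X$ of polynomial bit size with $\Phi\pi\mathbf y_{\mathbf f}=\mathbf f$. Such a point exists whenever $\mathbf f\in\Phi\pi(X)$. If one is found, output $\mathbf y_{\mathbf f}+L$. This takes exponential time in total.

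For property 1, let $\mathbf y\in X$ and $\mathbf f=\Phi\pi\mathbf y$. Then $\pi(\mathbf y-\mathbf y_{\mathbf f})=\pi\mathbf h$ for some $\mathbf h\in L$. It follows that $\mathbf y-\mathbf y_{\mathbf f}-\mathbf h\in L_0$, so $\mathbf y\in\mathbf y_{\mathbf f}+L$.

For property 2, take a basis $\mathbf h_1,\mathbf h_2,\dots$ of $L_0$ and finitely many integer vectors $\mathbf g_1,\mathbf g_2,\ldots\in K$ that span $\operatorname{span}K$. The affine map
$$(\boldsymbol\epsilon,\mathbf n)\mapsto\mathbf y_{\mathbf f}+\sum_i\epsilon_i\mathbf h_i+\sum_jn_j\mathbf g_j$$
has image $\mathbf y_{\mathbf f}+L$. Since the inequalities of $Y$ are strict, its value lies in $X$ for all sufficiently small rationals $\epsilon_i$ and all natural numbers $n_j$. Apply the covering fact to the preimages of the covering spaces under this map.

Finally, if $\varphi$ has finitely many models, then by property 2 every $H_i$ is a point. By property 1, every model is one of these points. ∎

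### Proof of Lemma 2

For $R\subseteq\{1,\dots,N\}$, let $W_R=\bigcap_{i\in R}\mathit{Res}_i\cap\bigcap_{i\notin R}\mathit{Inc}_i$. The matrix $S_0$ has a block of rows for each $R$, forming a basis of $W_R$. The system $V_0$ has a transformer for each $i$. On a row $\mathbf s$ of block $R$, this transformer resets to $\mathbf s\cdot\mathbf b_i$ if $i\in R$, and adds $\mathbf s\cdot\mathbf a_i$ otherwise. It simulates $H_i$, so $(S_0,V_0)$ is an abstraction of $F$. In particular, 3 implies 1.

*1 implies 2.* Let $w$ label a run of $V_0$ from $S_0\mathbf u$ to $S_0\mathbf v$. By linearity, the following holds for every $R$ and every $\mathbf s\in W_R$. If $w$ has no letter in $R$, then $\mathbf s\cdot\mathbf v=\mathbf s\cdot(\mathbf u+\mathbf a(w))$. If $w=w'iw''$, where $i\in R$ and $w''$ has no letter in $R$, then $\mathbf s\cdot\mathbf v=\mathbf s\cdot(\mathbf b_i+\mathbf a(w''))$.

Given $\mathbf s\in\Sigma$, let $R=\{j:\mathbf s\notin\mathit{Inc}_j\}$. Admissibility gives $\mathbf s\in W_R$, which yields (E1). If $\mathbf s\in\mathit{Res}_i$, then also $\mathbf s\in W_{R\cup\{i\}}$, which yields (E2).

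*2 implies 3.* Let $w$ explain $(\mathbf u,\mathbf v)$ at every vector of $\Sigma$. We first show that it does so at every admissible $\mathbf s$. Let $W$ be the intersection of all the spaces $\mathit{Res}_i,\mathit{Inc}_i$ that contain $\mathbf s$. By counting dimensions, $W$ is an intersection of at most $n$ of them. Every vector of $W$ is admissible, so $\Sigma$ contains a basis of $W$. Any premise of (E1) or (E2) that holds for $\mathbf s$ also holds for these basis vectors. The conclusions are linear, so they pass from the basis to $\mathbf s$.

Now let $(S,V)$ be an abstraction. By Lemma 1(2), each $H_i$ is simulated by a single transformer $t_i\in V$. Let $\mathbf s$ be a row of $S$. If $t_i$ resets this row, then $\mathbf s\in\mathit{Res}_i$ and the reset value is $\mathbf s\cdot\mathbf b_i$. Otherwise $\mathbf s\in\mathit{Inc}_i$ and the increment is $\mathbf s\cdot\mathbf a_i$. So $\mathbf s$ is admissible.

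Run the transformers $t_i$ along $w$, starting from $S\mathbf u$. If row $\mathbf s$ is never reset, it ends at $\mathbf s\cdot\mathbf v$ by (E1). Otherwise its last reset is the last occurrence of some letter, and it ends at $\mathbf s\cdot\mathbf v$ by (E2). The run therefore ends at $S\mathbf v$. ∎

### Proof of Theorem 1

The counts of any word satisfy $\mathit{Count}$. Conversely, suppose that $\mathbf k_0,\dots,\mathbf k_N$ satisfy it. List the letters $i$ with $k_{0i}>0$ as $i_1,\dots,i_l$, in decreasing order of the entry sum of $\mathbf k_i$, and put $i_0=0$. By $\mathit{Count}$, each vector $\mathbf k_{i_{h-1}}-\mathbf k_{i_h}-\mathbf e_{i_h}$ is nonnegative. Let $w_h$ be a word with these counts, and let $w_{l+1}$ have counts $\mathbf k_{i_l}$.

The word $w_1i_1\cdots w_li_lw_{l+1}$ has counts $\mathbf k_0$. Its suffix after the displayed $i_h$ has counts $\mathbf k_{i_h}$, and so contains no $i_h$. Hence $F^\sharp$ expresses condition 2 of Lemma 2, which gives the two stated properties.

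It follows that $\sharp$ is a precise iteration operator. It is monotone because, if $F\models G$, every abstraction of $G$ is an abstraction of $F$. Once the $H_i$ are known, the construction takes time polynomial in $|F|$ and $(2N+1)^n$. This is $2^{|F|^{O(1)}}$. ∎

### Proof of Lemma 3

Let $S$ map $\mathbf x$ to a main block $\hat{\mathbf x}$ and one further block $G_t\hat{\mathbf x}$ for each $t\in\mathcal T$. The transformer for $t$ adds $\mathbf a_t$ to the main block, resets block $t$ to $\mathbf h_t+G_t\mathbf a_t$, and adds $G_{t'}\mathbf a_t$ to each other block $t'$. This is an abstraction of $F$. By precision it has a run from $S\mathbf u$ to $S\mathbf v$, whose main block moves from $\hat{\mathbf u}$ to $\hat{\mathbf v}$ by translations.

Let $\mathbf p$ be the value of the main block just before the last occurrence of $t$. After that occurrence, block $t$ and the image of the main block under $G_t$ receive the same increments, and they end equal. They are therefore equal immediately after it:
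$$\mathbf h_t+G_t\mathbf a_t=G_t(\mathbf p+\mathbf a_t).$$
Thus $G_t\mathbf p=\mathbf h_t$. ∎

### Proof of Proposition 2

Figure 1 contains one copy of $P_{k,m}(\mathcal U)$, and $\mathcal U$ is fixed. The claims about depth and construction time follow. We prove parts 1 and 2 by induction on $k$, allowing additional variables throughout. Both are immediate for $k=0$. Assume them for $k$, and let $B=\exp_{k+1}(m)$.

**Part 1.** Let $\Pi=A_{T-1}\cdots A_0$ with $T\le B$. Put $\mathbf u_0=\mathbf u$ and $\mathbf u_{j+1}=A_j\mathbf u_j$. Choose $z\in\mathbb N$ with $z\ge\|\mathbf u_j\|_1$ for all $j$.

The execution has $T$ phases, and phase $j$ runs in mode $(A_j,j\bmod2)$. In each iteration of this phase, the inner program returns the vector (1) with $p=j$, as it can by induction. The phase uses $\|\mathbf u_j\|_1$ work steps to empty bank $j\bmod 2$, leaving $\mathbf u_{j+1}$ in the other bank. It then uses zero updates until it has taken $z$ work steps in all.

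These steps move $(g_1,g_2)$ from $(jz,j^2z)$ to $((j+1)z,(j+1)^2z)$, so a tick is enabled. The tick selects the next mode, or $0$ after the last phase. If $T=0$, we choose $\mu=0$ at the start. In either case the program ends with $\mathbf x=\Pi\mathbf u$.

**Part 2.** A variable that is unchanged by every command of a program is also unchanged by its summary. This follows by structural induction, using at each loop the one-dimensional abstraction that adds $0$ to that variable.

Let $\hat{\mathbf x}=(\mathbf x^0,\mathbf x^1,c_1,c_2,g_1,g_2,z,\mu)$. By the preceding remark and the induction hypothesis, the summary of the inner program preserves $\hat{\mathbf x}$ and sets $\mathbf y$ to one of the vectors (1). The summary of the loop body therefore entails a finite disjunction of the following letters, each with a label $p<B$.

- $\mathit{work}(p,a,\delta)$ has guard $(c_1,c_2)=(p,p^2)\land\mu=a$. It adds $\delta\in D_a$ to the banks and $(1,2p+1)$ to $(g_1,g_2)$.
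- $\mathit{tick}(p,a,a')$, with $a=(A,b)$, has guard
$$(c_1,c_2)=(p,p^2)\ \land\ \mu=a\ \land\ \mathbf x^b=0\ \land\ (g_1,g_2)=((p+1)z,(p+1)^2z).$$
It adds $(1,2p+1)$ to $(c_1,c_2)$ and $a'-a$ to $\mu$.

Within each letter $p$ is a constant, so these are translations guarded by affine equations. Consider a transition of the summary of the whole program. Lemma 3 gives a word over these letters that starts in the initialized state, ends with $\mu=0$, and satisfies each guard at the last occurrence of its letter. We show that it satisfies the guards at *all* occurrences.

Suppose that the word contains $T$ ticks, with labels $\lambda_0,\dots,\lambda_{T-1}$ in order. For $0\le j\le T$, let phase $j$ consist of the positions preceded by exactly $j$ ticks. Before each such position we have $c_1=j$. The last occurrence of a letter with label $p$ therefore lies in phase $p$. Consequently,
$$\text{every letter in phase }j\text{ has a label }p\text{ with }j\le p\le T.\tag{2}$$

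*Ticks.* Suppose that $T\ge1$. The final tick is the last occurrence of its letter, so its guard holds. This gives $\lambda_{T-1}=T-1$ and
$$\sum_{j<T-1}(2\lambda_j+1)=(T-1)^2=\sum_{j<T-1}(2j+1).$$
By (2), $\lambda_j=j$ for every $j$. In particular $T\le B$. The ticks are distinct letters, so each is a last occurrence and satisfies its guard.

*Work steps.* Let $j<T$. By the initialization and the guards of the ticks, phase $j$ increases $(g_1,g_2)$ by $(z,(2j+1)z)$. It thus contains exactly $z$ work steps, and their labels sum to $jz$. By (2), all these labels equal $j$. In phase $T$, all labels equal $T$ by (2) directly. Hence all occurrences of a work letter lie in a single phase. Its guard mentions only $c_1,c_2,\mu$, which work steps do not change. The guard holds at the last occurrence, and so at every occurrence.

*Effect on the banks.* Phase $T$ is empty, because $\mu=0$ there. Each earlier phase runs in a single mode $(A,b)$. It preserves $\mathbf x^{1-b}+A\mathbf x^b$ and ends with $\mathbf x^b=0$. At the start of each phase one bank is zero, by the initialization or by the preceding tick. If that bank is $\mathbf x^{1-b}$, the phase multiplies $\mathbf x^0+\mathbf x^1$ by $A$. If it is $\mathbf x^b$, the phase preserves this sum. Thus $\mathbf x'=\Pi\mathbf x$ for some $\Pi\in\mathcal A^{\le B}$. ∎

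### Proof of Theorem 2

Summaries contain all executions. By Proposition 2, the values of $\mathbf x'$ that the summary of $P_{k,m}(\mathcal A)$ allows for an integer input $\mathbf u$ are therefore exactly the vectors $\Pi\mathbf u$ with $\Pi\in\mathcal A^{\le\exp_k(m)}$.

**Part 1.** Take the program $x:=1;\ P_{k,m}(\{[2]\})$. Existentially quantify every variable of its summary except $x'$. The resulting formula has the finitely many models $2^j$ with $0\le j\le\exp_k(m)$. The largest has more than $\exp_k(m)$ bits. By Lemma 1, $\exp_k(m)$ is bounded by a fixed polynomial in the size of the summary.

**Part 2.** An instance of the modified Post correspondence problem is a list of pairs of words $(\alpha_0,\beta_0),\dots,(\alpha_l,\beta_l)$. A match is a sequence of indices, beginning with $0$, for which the two concatenations agree. The standard reduction [18, §5.2] has a group of pairs for each machine transition, and so also applies to nondeterministic machines. It maps a machine and an input of length $n$, in polynomial time, to an instance that has a match exactly when the machine accepts. A match spells out the successive configurations, so acceptance within $t\ge n$ steps gives a match of length $O(t^2)$.

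Read words as numerals in a base $b$, using only nonzero digits, so that the value $\mathrm{val}(\alpha)$ determines $\alpha$. Appending pair $i$ is the integer linear map
$$A_i:(x_0,x_1,x_2)\mapsto\big(x_0,\ \ b^{|\alpha_i|}x_1+\mathrm{val}(\alpha_i)x_0,\ \ b^{|\beta_i|}x_2+\mathrm{val}(\beta_i)x_0\big).$$
The summary of
$$\mathbf x:=(1,\mathrm{val}(\alpha_0),\mathrm{val}(\beta_0));\quad P_{k,m}(\{A_0,\dots,A_l\});\quad\texttt{assume }x_1=x_2$$
is satisfiable exactly when there is a match of length at most $1+\exp_k(m)$.

For a language in $k$-NEXP with $k\ge1$, a polynomially bounded $m$ makes this length exceed the $O(t^2)$ bound. For a language in Tower, take $m=1$ and let $k$ be a sufficiently large elementary function of $n$. The reduction is polynomial in the first case and elementary in the second.

**Part 3.** By Theorem 1 and induction on $k$, the formula $\mathbf{TF}_\sharp[P]$ is computable in time $\exp_k(|P|^{O(1)})$ for programs of fixed depth $k$. Its satisfiability can be decided in nondeterministic time polynomial in its size. For unrestricted depth, the total time is bounded by a tower of height $O(|P|)$. ∎

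### Proof of Proposition 3

The vector $\kappa(p)$ is computable in time polynomial in $m$, since its entry for binary digit $j$ is
$$2^j\lfloor p/2^{j+1}\rfloor+\max\{0,\ (p\bmod2^{j+1})-2^j\}.$$
So a Boolean circuit, constructible in polynomial time, recognizes the letters and computes their displacements and postconditions. Represent its inputs and gates by existentially quantified rational variables constrained to $\{0,1\}$. This gives $F$ as an ∃LRA formula of polynomial size.

**Part 1.** For $p=0,\dots,N-1$, take $\mathit{step}(p)$ exactly $\lfloor z/M(p)\rfloor$ times, followed by $\mathit{tick}(p,z\bmod M(p))$. This moves each block from $(\kappa(p),z\mathbf q(p))$ to $(\kappa(p+1),z\mathbf q(p+1))$, which satisfies the tick's postcondition.

**Part 2.** Suppose that $z$ violates constraint $p$. For $0\le j\le m$, let $J_j$ be the interval of the form $[i2^j,(i+1)2^j)$ that contains $p$. For $j<m$, let $\theta_j$ be the midpoint of $J_{j+1}$.

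The system $V$ has one transformer for each letter. In block $j<m$, a tick with label below $\theta_j$ resets the coordinates fixed by its postcondition to their required values. In all other cases, a coordinate is incremented by the letter's displacement. Then $F\models\gamma(I,V)$.

Suppose that $V$ has a run from $\mathbf u(z)$ to $\mathbf v(z)$. From now on, $(\mathbf c,\mathbf y)$ denotes block $m$, which is never reset. We have three facts.

- The first entry of $\mathbf c$ counts ticks, so the run contains exactly $N$ ticks.
- For $i\le\ell$, the equation $y_i+y_{i+\ell}=z$ holds throughout, since every $\delta(\sigma)$ has opposite entries in these two positions.
- For $j<m$, if some tick has label below $\theta_j$, then $(\mathbf c,\mathbf y)$ satisfies the postcondition of the last such tick just after it. Indeed, blocks $j$ and $m$ receive equal increments from that point on, and they end equal.

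Let cut $0$ be the start of the run and cut $N$ its end. For $0<\theta<N$, let cut $\theta$ be the moment just after the $\theta$-th tick. Call $\theta$ **good** if $(\mathbf c,\mathbf y)=(\kappa(\theta),z\mathbf q(\theta))$ at cut $\theta$. We prove by downward induction on $j$ that both endpoints of $J_j$ are good. This holds for $J_m=[0,N)$.

Suppose that $J_{j+1}=[a,b)$ has good endpoints. It suffices to show that $\theta=\theta_j$ is good. Exactly $b-a$ ticks lie between cuts $a$ and $b$, and their labels $\lambda$ satisfy
$$\sum_\lambda\beta(\lambda)=\kappa(b)-\kappa(a)=\sum_{a\le\sigma<b}\beta(\sigma).$$
The numbers in $[a,b)$ agree on every binary digit above position $j$. For each such digit the sum is $0$ or $b-a$, so the labels share that digit. Hence all the labels lie in $[a,b)$. The sum for digit $j$ then shows that exactly $\theta-a$ of them are below $\theta$.

It follows that the last tick of the run with a label $\lambda<\theta$ is the $i$-th tick for some $i\ge\theta$. Its postcondition gives $i=\lambda+1\le\theta$. Thus $i=\theta$ and $\lambda=\theta-1$. At cut $\theta$ we therefore have $\mathbf c=\kappa(\theta)$, and $\mathbf y$ vanishes wherever $\mathbf q(\theta)$ does. Each complementary pair of entries of $\mathbf q(\theta)$ contains a zero, and the corresponding entries of $\mathbf y$ sum to $z$. So $\mathbf y=z\mathbf q(\theta)$, which completes the induction.

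In particular, $p$ and $p+1$ are good. Between these cuts lies one tick. It adds $\beta(p)$ to $\mathbf c$, so it is $\mathit{tick}(p,\rho)$ for some $\rho\in\Gamma(p)$. Let $n_\sigma$ count the occurrences of $\mathit{step}(\sigma)$ between the cuts. Applying $\Lambda$ to the change in $\mathbf y$ gives
$$z\beta(p)=\rho\,\beta(p)+\sum_\sigma n_\sigma M(\sigma)\beta(\sigma).$$
The first coordinate reads $z=\rho+\sum_\sigma n_\sigma M(\sigma)$. Substituting this back gives
$$\sum_\sigma n_\sigma M(\sigma)\big(\beta(\sigma)-\beta(p)\big)=0.$$
In each coordinate the summands are all nonnegative or all nonpositive, so $n_\sigma=0$ for $\sigma\ne p$. Hence $z=\rho+n_pM(p)$, and $z$ satisfies constraint $p$. This is a contradiction. ∎

### Proof of Theorem 3

By Proposition 3 and weak precision, $F^\star(\mathbf u(z),\mathbf v(z))$ holds for $z\in\mathbb N$ exactly when $z$ solves the congruence system.

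**Size.** Let $F_m$ be the formula for $M(p)=p+1$ and $\Gamma(p)=\{0\}$. The least positive integer satisfying $F_m^\star(\mathbf u(z),\mathbf v(z))$ is $\operatorname{lcm}(1,\dots,2^m)$. By Chebyshev's estimate, it has $\Omega(2^m)$ bits. By the small model property, its bit size is polynomial in $|F_m^\star|+m$. Hence $|F_m^\star|\ge2^{\Omega(m)}$.

**Hardness.** Consider the program
$$(\exists z\in\mathbb N.\ \mathbf x'=\mathbf u(z));\quad F^*;\quad(\exists z\in\mathbb N.\ \mathbf x=\mathbf v(z)\land\mathbf x'=\mathbf x).$$
The displacements of the letters form an abstraction $(I,V)$ of $F$ without resets, which preserves $y_1+y_{1+\ell}$ in each block. The two values of $z$ therefore agree in any model of the summary. So the summary is satisfiable exactly when the congruence system has a solution.

It remains to show that solvability is NEXP-hard. We reduce from succinct 3-SAT, in which a circuit maps the index of a clause to its three literals. This problem is NEXP-complete [10, Ch. 20]. By Ingham's theorem [8], there is a constant $i_0$ such that $[i^3,(i+1)^3)$ contains a prime for every $i\ge i_0$. Number the variables from $i_0$, and call the primes in this interval the *primes of variable $i$*.

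Index the constraints by tuples $(j,\pi_1,\pi_2,\pi_3)$ of binary numbers, of a fixed polynomial length that accommodates all clause indices and all these primes. Suppose that $\pi_1,\pi_2,\pi_3$ are primes of the three variables of clause $j$, in order. Then the modulus is $\pi_1\pi_2\pi_3$. A residue $\rho$ is allowed if the clause holds when its $h$-th variable is read as true exactly if $\pi_h$ divides $\rho$. Every other tuple has modulus $1$ and allows the residue $0$. Primality is decidable in polynomial time [1], so the circuits can be built in polynomial time.

Given a satisfying assignment, the product of all primes of all true variables is a solution. Conversely, given a solution $z$, make a variable true exactly when its least prime divides $z$. Each clause then holds, by the constraint indexed by that clause and the least primes of its variables. ∎
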